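\documentclass{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Transcendence and undecidability for Wasserstein distances between self-similar measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of computing exactly the Wasserstein distance between two self-similar measures associated to the same iterated function system on the unit interval. For two separated, orientation preserving maps, the 1st distance is known to be a rational function of the parameters. Our main result is that for \emph{every} rational system of this kind with sufficiently many maps, it is undecidable whether the 1st distance is rational, and undecidable whether two such distances are equal. Transcendental values appear as soon as there are three maps. When the weights are powers of $1/2$, the answer depends on the parity of the exponent $\rho$: the number $W_\rho^\rho$ is always rational and can be found exactly if $\rho$ is even, while its rationality is undecidable if $\rho$ is odd.
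\end{abstract}

\section{Introduction}

A self-similar measure is specified by finitely many numbers, and its moments are rational functions of them. It is natural to hope that the Wasserstein distance between two such measures has an equally explicit description. Fraser \cite{fraser} proposed computing these distances for any two self-similar measures of a common iterated function system. For two separated maps with equal contraction ratios he found a rational formula for the 1st distance and bounds for the 2nd, and he suggested that allowing more maps might be the simplest way to generalise his setting. Further formulae were obtained in \cite{cipriano, cp}, each under an assumption which controls the sign of the difference of the two distribution functions.
\\ \\
In this paper we show that the general problem has no exact solution, even on the line, with equal contraction ratios and strong separation. We construct weights for which the two distribution functions cross at a single point, whose address records the run of a universal computer. The distance is rational if the computer halts and transcendental if it does not. The mechanism is the monotone transport map between the two measures: one of its orbits carries out the computation and converges to the crossing point. Even exponents do not see crossings, and for weights which are powers of $1/2$ we compute the corresponding distances exactly. In this class, therefore, the 2nd distance is tractable and the 1st is not. We end by discussing our assumptions and the questions which remain.

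\subsection{The Wasserstein metric on the line}

For Borel probability measures $\mu,\nu$ on $[0,1]$ and $\rho \geq 1$, let $W_\rho(\mu,\nu)^\rho$ be the infimum of $\int |x-y|^\rho \, d\gamma$ over all couplings $\gamma$ of $\mu$ and $\nu$. We use three standard facts, for which see \cite[Chapters 1 and 2]{villani}. If $X_\mu, X_\nu$ are the quantile functions and $F_\mu,F_\nu$ the distribution functions, then
\begin{equation} \label{line}
W_\rho(\mu,\nu)^\rho = \int_0^1 |X_\mu-X_\nu|^\rho, \qquad W_1(\mu,\nu) = \int_0^1 |F_\mu-F_\nu|,
\end{equation}
and $W_1(\mu,\nu) \geq \int \phi \, d(\nu-\mu)$ for every $1$-Lipschitz function $\phi$.

\subsection{Ordered systems and the known formulae}

A \emph{system} is a list of $N \geq 2$ maps $S_i(x)=c_ix+t_i$ of $[0,1]$ into itself, with $0<c_i<1$. It is \emph{rational} if all $c_i$ and $t_i$ are rational, and \emph{ordered} if $S_i(1) \leq S_{i+1}(0)$ for $1 \leq i<N$. Ordered systems satisfy the open set condition. Probability vectors will always have strictly positive entries, and we call one \emph{binary} if each entry is a power of $1/2$. The self-similar measure with weights $p=(p_1,\dots,p_N)$ is the unique probability measure with $\mu_p=\sum_i p_i \, \mu_p\circ S_i^{-1}$. Its mean is
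\[
m_p \ = \ \frac{\sum_i p_it_i}{1-\sum_i p_ic_i}.
\]
For ordered systems, Cipriano \cite{cipriano} proved that
\begin{equation} \label{formula}
W_1(\mu_p,\mu_q) \ = \ |m_p-m_q|
\end{equation}
whenever the partial sums of $p-q$ do not change sign. This always holds when $N=2$, the case treated in \cite{fraser, cp}. Cipriano also evaluated $W_1$ for certain symmetric examples involving an orientation reversing map. Cipriano and Jurga \cite{cj} gave a fast numerical method for non-linear systems under the same sign condition, and remarked that a general analytic formula should not be expected. Stability estimates for general systems were proved by Kloeckner \cite{kloeckner}.

\section{Results}

\subsection{Undecidability of the 1st distance}

Throughout, $H \subset \mathbb{N}$ is a fixed set which is recursively enumerable but not recursive. It is defined in Section \ref{encoding}. Here is our main result.

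\begin{thm} \label{main}
There is an absolute constant $N_0$ with the following property. For each $N \geq N_0$ there are a rational probability vector $p$ and a computable sequence of rational probability vectors $q(n)$, all of length $N$, such that the following hold for every rational ordered system with $N$ maps.
\begin{itemize}
\item[(1)] The number $W_1(\mu_p,\mu_{q(n)})$ is rational if $n \in H$ and transcendental if $n \notin H$.
\item[(2)] There is a computable sequence of rational probability vectors $q'(n)$ such that
\[
W_1(\mu_p,\mu_{q'(n)})-W_1(\mu_p,\mu_{q(n)})
\]
is positive if $n \in H$ and zero if $n \notin H$.
\end{itemize}
In particular, with the system and $\mu_p$ fixed, no algorithm decides whether the distance from $\mu_q$ to $\mu_p$ is rational, or algebraic, and no algorithm decides whether $\mu_q$ and $\mu_{q'}$ are equally far from $\mu_p$.
\end{thm}

The proof is in Section \ref{mainproof}. Taking $S_i(x)=(x+i-1)/N$, the theorem concerns two random numbers with independent digits in base $N$. Taking instead the ordered system with $c_i=p_i$, it concerns the distance from a self-similar measure to Lebesgue measure.

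These distances can be approximated to any accuracy, since replacing each cylinder of level $k$ by a point mass moves a measure by at most $(\max_i c_i)^k$. The next corollary says that approximations cannot be converted into exact answers.

\begin{cor}
Fix $p$ and a system as in Theorem \ref{main}. No computable function of the rational vector $q$ bounds the denominator of $W_1(\mu_p,\mu_q)$ whenever this number is rational. No positive computable rational valued function of $(q,q')$ is a lower bound for $|W_1(\mu_p,\mu_q)-W_1(\mu_p,\mu_{q'})|$ whenever this number is non-zero.
\end{cor}

\begin{proof}
Given a bound of the first kind, approximate $W_1(\mu_p,\mu_{q(n)})$ until it is separated from all the permitted fractions. This terminates exactly when $n \notin H$, so $H$ would be recursive. A bound of the second kind would let us decide the equality in Theorem \ref{main} (2) from a single approximation.
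\end{proof}

\subsection{Even and odd exponents}

Our second result treats all integer exponents for binary weights. Only finitely many binary vectors have a given length, so the number of maps must now be allowed to vary.

\begin{thm} \label{parity}
\leavevmode
\begin{itemize}
\item[(1)] Let $p,q$ be binary and let $\rho$ be even. On the set of ordered systems, $W_\rho(\mu_p,\mu_q)^\rho$ is a rational function of the $c_i$ and $t_i$. This function has rational coefficients and can be computed from $p$, $q$ and $\rho$.
\item[(2)] There are computable sequences of binary vectors $p(n),q(n)$, of a common length $N(n)$, with the following property. For every odd $\rho$ and every rational ordered system with $N(n)$ maps, $W_\rho(\mu_{p(n)},\mu_{q(n)})^\rho$ is rational if $n \in H$ and transcendental if $n \notin H$.
\end{itemize}
\end{thm}

This is proved in Section \ref{parityproof}.

\subsection{Further analysis and examples}

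Transcendence does not require many maps. In view of (\ref{formula}), the range of $N$ in the next theorem is best possible.

\begin{thm} \label{three}
For every $N \geq 3$ there are probability vectors $p,q$ with algebraic entries such that $W_1(\mu_p,\mu_q)$ is transcendental for every rational ordered system with $N$ maps. If $N \geq 4$, the entries can be taken rational.
\end{thm}

The proof is in Section \ref{threeproof}, where we also verify the following example. Let $\mu$ be the law of a number in $[0,1]$ whose decimal digits are independent, with $0$ having probability $0.4309$, each of $1,\dots,8$ having probability $0.001$, and $9$ having probability $0.5611$. Its distance to Lebesgue measure is the transcendental number
\begin{equation} \label{example}
r+\sum_{j=0}^\infty \Big( 10^{-2\cdot 3^j}+0.6698 \cdot 10^{-4 \cdot 3^j} \Big) \ = \ 0.203154\ldots,
\end{equation}
where $r=0.193086\ldots$ is rational.

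If overlaps are allowed, one cannot even tell when the known formula is correct.

\begin{thm} \label{overlaps}
No algorithm decides, given a rational system which need not be ordered and rational probability vectors $p,q$, whether (\ref{formula}) holds. In particular, it is undecidable whether $W_1(\mu_p,\mu_q)$ equals, or exceeds, a given rational number.
\end{thm}

We prove this in Section \ref{overlapsproof}.

\begin{rem}
Undecidability in fractal geometry goes back to Dube \cite{dube}, who used the Post correspondence problem to show that one cannot decide whether a planar self-affine set meets the diagonal; see also Jolivet and Kari \cite{jk}. For an ordered system the curve $(F_{\mu_p},F_{\mu_q})$ is self-affine, but it is also monotone. This forces the two lists of words in a correspondence problem to be in the same order, so those reductions do not apply. Our way of storing a state in the offset between consecutive words resembles the desynchronisation used for the correspondence problem, for example in \cite{ruohonen}.

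For distances between probabilistic automata, a contrast between even and odd exponents was found by Cortes, Mohri and Rastogi \cite{cmr}, the odd case being NP-hard. Kiefer \cite{kiefer} proved that the total variation distance of hidden Markov models cannot be compared with a rational by any algorithm. Our proof of Theorem \ref{overlaps} adapts his reduction. The proof of Theorem \ref{main}, where there are no overlaps in which to hide states, is different.
\end{rem}

\section{Proofs}

\subsection{Some technical lemmas} \label{lemmas}

Until Section \ref{overlapsproof}, all systems are ordered. For a word $w=i_1\cdots i_k$ write $S_w=S_{i_1}\circ\cdots\circ S_{i_k}$ and $c_w=c_{i_1}\cdots c_{i_k}$, and define $p_w$ similarly. Give $\{1,\dots,N\}^{\mathbb{N}}$ the lexicographic order, and let $\omega|k$ be the first $k$ letters of $\omega$. The coding map $\Pi\omega=\lim_k S_{\omega|k}(0)$ is non-decreasing, and it can only identify pairs of the form $wiN^\infty$, $w(i+1)1^\infty$. In particular, $\mu_p$ has no atoms.

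A probability vector $p$ defines an ordered system of its own,
\[
f^p_i(u) \ = \ p_1+\cdots+p_{i-1}+p_iu.
\]
Let $\Pi_p$ be its coding map and put $I_p(w)=f^p_w[0,1]$. The map $\Pi_p$ sends the Bernoulli measure with weights $p$ to Lebesgue measure. Hence, apart from countably many points, the quantile function $X_p$ of $\mu_p$ satisfies
\begin{equation} \label{quantile}
X_p \circ \Pi_p=\Pi \qquad \text{and} \qquad X_p\circ f^p_w=S_w\circ X_p.
\end{equation}
For $\rho \in \mathbb{N}$ and $u \in [0,1]$, put
\[
J_\rho(u) \ = \ \int_0^u (X_p-X_q)^\rho.
\]
The first lemma gives conditions under which there is a single crossing.

\begin{lma} \label{crossing}
Suppose that $p$, $q$ and a sequence $\omega$ satisfy
\begin{itemize}
\item[(a)] $q_1^2 \geq p_1$ and $q_N^2 \geq p_N$,
\item[(b)] $1<\omega_1<N$ and $[q_1,1-q_N] \subseteq I_p(\omega_1)$,
\item[(c)] $I_q(\omega|k) \subseteq I_p(\omega|k+1)$ for all $k \geq 1$.
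\end{itemize}
Then $\Pi_p\omega=\Pi_q\omega$. Writing $u$ for this number and $z=\Pi\omega$, we have
\[
W_\rho(\mu_p,\mu_q)^\rho=2J_\rho(u)-J_\rho(1) \ \text{ for odd } \rho, \qquad W_1(\mu_p,\mu_q)=\int |x-z| \, d(\mu_q-\mu_p)(x).
\]
\end{lma}

\begin{proof}
The first assertion follows from (c). We claim that $\Pi_q\xi \geq \Pi_p\xi$ whenever $\xi<\omega$. If the two sequences first differ in place $k+1 \geq 2$, then (c) gives
\[
\Pi_q \xi \ \geq \ \min I_q(\omega|k) \ \geq \ \min I_p(\omega|k+1) \ \geq \ \Pi_p\xi.
\]
If $1<\xi_1<\omega_1$, then (b) gives $\Pi_q\xi \geq q_1 \geq \min I_p(\omega_1) \geq \Pi_p\xi$. If $\xi$ begins with exactly $m \geq 1$ ones, then (a) gives $\Pi_q\xi \geq q_1^{m+1} \geq p_1^m \geq \Pi_p\xi$. The case $\xi=1^\infty$ is trivial, so the claim holds.

Almost every $v<u$ has unique codings $v=\Pi_p\xi=\Pi_q\xi'$, and $\xi<\omega$. By the claim, $\xi' \leq \xi$. Thus $X_q \leq X_p \leq z$ almost everywhere on $(0,u)$. Symmetrically, $X_q \geq X_p \geq z$ almost everywhere on $(u,1)$. Both formulae now follow from (\ref{line}).
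\end{proof}

\begin{lma} \label{integrals}
\leavevmode
\begin{itemize}
\item[(1)] If $\xi$ is eventually periodic, then $\Pi\xi$, $\Pi_p\xi$ and $\int_0^{\Pi_p\xi}X_p$ lie in the field generated by the $c_i$, $t_i$ and $p_i$.
\item[(2)] If $p,q$ are binary, $u \in [0,1]$ is rational and $P$ is a polynomial over $\mathbb{Q}$, then $\int_0^u P(X_p,X_q)$ is a computable rational function of the $c_i$ and $t_i$, with rational coefficients.
\end{itemize}
\end{lma}

\begin{proof}
(1) Put $G(\xi)=\int_0^{\Pi_p\xi}X_p$. By (\ref{quantile}),
\[
G(i\xi) \ = \ \sum_{j<i}p_jS_j(m_p)+p_it_i\,\Pi_p\xi+p_ic_i\,G(\xi).
\]
Also $\Pi(i\xi)=S_i(\Pi\xi)$ and $\Pi_p(i\xi)=f^p_i(\Pi_p\xi)$. Going once around a period gives a non-singular linear equation for each of the three quantities, and the same recursions deal with the preperiod.

(2) Let $1/b$ be the smallest entry of $p$ and $q$. For a dyadic interval $I \subseteq [0,1]$, let $X_p^I$ be the composition of $X_p$ with the increasing affine map of $[0,1]$ onto $I$. Let $\mathcal{Y}$ be the finite family of functions $X_p^I$ and $X_q^I$ with $|I|>1/b$. If $|I| \leq 1/b$, then $I$ lies in some $I_p(i)$, its preimage $I'$ under $f^p_i$ is a longer dyadic interval, and $X_p^I=S_i\circ X_p^{I'}$. The same holds for $q$. Iterating, for $Y \in \mathcal{Y}$ and $0 \leq j<b$ we find a non-empty word $w$ and $Y' \in \mathcal{Y}$ with
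\[
Y\big((j+v)/b\big) \ = \ S_w(Y'(v)).
\]
Consequently, if $\phi$ is a monomial of degree $a \geq 1$ in the members of $\mathcal{Y}$, then $\phi_j(v)=\phi((j+v)/b)$ is a monomial of degree $a$ multiplied by a number in $(0,\max_i c_i]$, plus terms of lower degree.

Let $E$ consist of $1$ and the finite orbit of $u$ under $v \mapsto \{bv\}$, where braces denote the fractional part. For $v \in E$,
\[
\int_0^v\phi \ = \ \frac1b\sum_{j<\lfloor bv\rfloor}\int_0^1\phi_j \ + \ \frac1b\int_0^{\{bv\}}\phi_{\lfloor bv\rfloor},
\]
the last term being absent if $v=1$. So the vector $\mathbf{x}$ of all integrals $\int_0^v \phi$, with $v \in E$ and $\phi$ of degree $a$, satisfies $\mathbf{x}=A\mathbf{x}+\mathbf{y}$. Here $A$ is non-negative with row sums at most $\max_i c_i<1$, and $\mathbf{y}$ is a linear combination of integrals of lower degree. All coefficients are computable polynomials in the $c_i$ and $t_i$. Induction on $a$ completes the proof.
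\end{proof}

Next we need a transcendence criterion for lacunary series. Both the statement and the method are close to those of Corvaja and Zannier \cite{cz}. We use the Subspace Theorem in the following form \cite[Corollary 7.2.5]{bg}. Let $K$ be a number field and $\mathcal{S}$ a finite set of places containing the archimedean ones. Normalise the absolute values so that the product formula holds and $h(\mathbf{x})=\sum_v \log\max_i|x_i|_v$ is the absolute logarithmic height. For each $v \in \mathcal{S}$ take $m$ linearly independent linear forms $L_{v,i}$ over $K$ in $m$ variables. Then for every $\varepsilon>0$, the non-zero vectors $\mathbf{x}$ of $\mathcal{S}$-integers with
\[
\prod_{v \in \mathcal{S}}\prod_{i=1}^m |L_{v,i}(\mathbf{x})|_v \ < \ e^{-\varepsilon h(\mathbf{x})}
\]
lie in finitely many hyperplanes of $K^m$.

\begin{lma} \label{lacunary}
Let $a_1,a_2,\dots$ lie in a finitely generated multiplicative group of positive real algebraic numbers, and put $\lambda_k=-\log a_k$. Suppose that $a_{k+1}/a_k \to 0$, that $h(a_k)=O(\lambda_k)$ as $k \to \infty$, and that $\lambda_{k+m} \geq 2\lambda_k$ for some $m$ and all large $k$. Then $\theta=\sum_k a_k$ is transcendental.
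\end{lma}

\begin{proof}
Suppose not. Let $K \subset \mathbb{R}$ be a number field containing $\theta$ and the group, let $\delta$ be its degree, and choose $\mathcal{S}$ so that every $a_k$ is an $\mathcal{S}$-unit. Put $s_k=a_1+\cdots+a_k$. Since $\lambda_k$ grows geometrically,
\[
h(s_k) \ \leq \ \log k+\sum_{j \leq k}h(a_j) \ \leq \ C\lambda_k
\]
for some $C$ and all large $k$. Fix $L$ such that $\lambda_{k+L} \geq 2C\delta\lambda_k$ for all large $k$, and let
\[
\mathbf{x}_k \ = \ (1,s_k,a_{k+1},\dots,a_{k+L}).
\]
Use the coordinate forms $x_0,\dots,x_{L+1}$ at every place, except that at the place given by $K \subset \mathbb{R}$ we replace $x_1$ by $\theta x_0-x_1-\cdots-x_{L+1}$. For large $k$ the value of this form at $\mathbf{x}_k$ lies in $(0,a_{k+L})$. By the product formula, the double product is at most
\[
a_{k+L}^{1/\delta}\,e^{h(s_k)} \ \leq \ e^{-\lambda_{k+L}/(2\delta)}.
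\]
As $h(\mathbf{x}_k)=O(\lambda_{k+L})$, the Subspace Theorem gives a non-trivial relation
\[
\alpha+\beta s_k+\sum_{j=1}^L\beta_ja_{k+j} \ = \ 0
\]
which holds for infinitely many $k$. Letting $k \to \infty$ gives $\alpha=-\beta\theta$, and hence
\[
\sum_{j=1}^L(\beta_j-\beta)a_{k+j}-\beta\sum_{j>L}a_{k+j} \ = \ 0.
\]
Since $a_{k+1}/a_k \to 0$, the first term with a non-zero coefficient would dominate all the others. So every coefficient vanishes, and the relation is trivial, which is a contradiction.
\end{proof}

The last lemma applies when the transport map from $\mu_q$ to $\mu_p$ moves along a sequence of points with eventually constant addresses.

\begin{lma} \label{staircase}
Let the system be rational and let $p,q$ have algebraic entries. Let
\[
\omega \ = \ v\,\ell_0^{k_0}e_0\,\ell_1^{k_1}e_1\,\ell_2^{k_2}e_2\cdots,
\]
where $v$ is a finite word, $\ell_j$ and $e_j$ are letters with $1<\ell_j<e_j$, and $k_{j+2} \geq 2k_j>0$ for all large $j$. Let $w_j$ be the part of $\omega$ preceding $e_j$, and put $\omega^j=w_j\ell_j^\infty$. Suppose that
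\begin{equation} \label{step}
\Pi_q(\omega^j) \ = \ \Pi_p(\omega^{j+1}) \qquad \text{for all } j \geq 0.
\end{equation}
Then $J_1(\Pi_p\omega)$ is transcendental. If $p,q$ are binary, then $J_\rho(\Pi_p\omega)$ is transcendental for all $\rho \in \mathbb{N}$.
\end{lma}

\begin{proof}
Let $u_j$ be the number in (\ref{step}) and let $z_j=\Pi\omega^j$. Since $\omega^{j+1}=w_je_j\ell_{j+1}^\infty$, the $u_j$ increase strictly, and their limit is $\Pi_p\omega$. The interval $[u_j,u_{j+1}]$ has the two descriptions
\[
f^q_{w_j}\big[\Pi_q(\ell_j^\infty),\,\Pi_q(e_j\ell_{j+1}^\infty)\big] \ = \ f^p_{w_{j+1}}\big[\Pi_p(\ell_{j+1}^\infty),\,\Pi_p(e_{j+1}\ell_{j+2}^\infty)\big],
\]
and $X_q<z_{j+1}<X_p$ almost everywhere on it. By the binomial theorem,
\[
J_\rho(\Pi_p\omega)=J_\rho(u_0)+\sum_{j=0}^\infty\sum_{i=0}^\rho a_{j,i}, \qquad a_{j,i}=\binom{\rho}{i}\int_{u_j}^{u_{j+1}}(z_{j+1}-X_q)^{\rho-i}(X_p-z_{j+1})^i.
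\]
Each $a_{j,i}$ is positive. Moreover, $J_\rho(u_0)$ and all the $a_{j,i}$ are algebraic, by Lemma \ref{integrals} (1) if $\rho=1$ and by Lemma \ref{integrals} (2) in the binary case.

Now rescale $[u_j,u_{j+1}]$ to $[0,1]$. We have $z_{j+1}=S_{w_j}\Pi(e_j\ell_{j+1}^\infty)=S_{w_{j+1}}\Pi(\ell_{j+1}^\infty)$, so (\ref{quantile}) and the two descriptions give
\[
a_{j,i} \ = \ \gamma_{j,i}\,q_{w_j}\,c_{w_j}^{\rho-i}\,c_{w_{j+1}}^{i},
\]
where $\gamma_{j,i}$ depends only on $i$ and the five letters $\ell_j,e_j,\ell_{j+1},e_{j+1},\ell_{j+2}$. The $\gamma_{j,i}$ therefore form a finite set of positive algebraic numbers, and the $a_{j,i}$ lie in a finitely generated group.

List the $a_{j,i}$ in lexicographic order of $(j,i)$. Up to bounded factors, the ratio of consecutive terms is $c_{w_{j+1}}/c_{w_j}$ or $q_{w_{j+1}}/q_{w_j}$, and these tend to $0$. For large $j$, the number $-\log a_{j,i}$ is comparable to $|w_j|$ if $i=0$ and to $|w_{j+1}|$ if $i \geq 1$, and $h(a_{j,i})$ is at most a constant times the same length. Finally, $|w_j|$ is comparable to $k_{j-1}+k_j$, which at least doubles when $j$ increases by $2$. So Lemma \ref{lacunary} applies.
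\end{proof}

\subsection{Encoding a computation in the weights} \label{encoding}

We begin with a version of Conway's generalised Collatz maps \cite{conway}.

\begin{lma} \label{conway}
There are an integer $d \geq 2$ and rationals $\alpha_0=1$ and $\alpha_1,\dots,\alpha_{d-1} \geq 2$ such that $g(n)=\alpha_{n \bmod d}\,n$ maps $\mathbb{N}$ to $\mathbb{N}$, and such that the set of $n$ whose orbit under $g$ contains a multiple of $d$ is not recursive.
\end{lma}

\begin{proof}
Take a register machine with undecidable halting problem \cite{minsky}. Assign distinct primes to its registers and instructions, and let $d$ be their product. Code a configuration by the prime of the current instruction multiplied by each register prime raised to the content of that register. No code is divisible by $d$, since there is more than one instruction.

A non-halting step multiplies the code by a positive rational $\beta_r$, which depends only on the residue $r$ of the code modulo $d$ and whose denominator divides $\gcd(r,d)$. Put $\beta_r=d$ for the residues of halting configurations and $\beta_r=1$ for the remaining residues. For $r \neq 0$ let $\alpha_r=(2d+1)\beta_r$, which is at least $2$. The factor $2d+1$ does not affect residues, so the orbit of a code reaches a multiple of $d$ exactly when the machine halts.
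\end{proof}

Let $H$ be the set of $n$ for which the orbit of $n+d$ contains a multiple of $d$. Fix $n$, write this orbit as $n_0=n+d,n_1,n_2,\dots$, and put $n_i=K_id+r_i$ with $0 \leq r_i<d$. All $K_i$ are positive. If $n \in H$, the orbit is eventually constant with $r_i=0$. If $n \notin H$, then $r_i \neq 0$ and $K_{i+1} \geq 2K_i$ for all $i$.
\\ \\
\textbf{The queue.} We compute $g$ using a queue of symbols from $\{0,1,\dots,d\}$, where $\langle j\rangle$ denotes the single symbol $j$. The states are $0,\dots,d-1$ and a further state $*$, which we number $d$. A rule $e$ removes a string $U(e)$ from the front of the queue and appends a string $V(e)$ to the back. There are $3d+1$ rules, with $0 \leq r<d$:
\[
\begin{array}{c|c|c|c}
\text{rule} & \text{states} & U & V \\ \hline
D & * \to * & 0^d & 0 \\
A_r & * \to r & 0^r1 & \langle d-r\rangle\,0^{\alpha_rr} \\
L_r & r \to r & 0 & 0^{\alpha_rd} \\
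B_r & r \to * & \langle d-r\rangle & 1
\end{array}
\]
The exponents are integers because $g$ is integer valued. The essential feature of the table is the following.
\begin{quote}
Among the rules leaving a given state, no $U$ is a prefix of another $U$, no $V$ is a prefix of another $V$, and the lexicographic orders of the $U$ and of the $V$ agree.
\end{quote}
Indeed, the common order is $D<A_{d-1}<\cdots<A_0$ in state $*$, and $L_r<B_r$ in state $r$.

Introduce a starting letter $s$, which leads to state $*$, with $U(s)$ empty and $V(s)=0^{n_0}1$. Extend $U$ and $V$ to words by concatenation, and let
\[
\omega \ = \ s \ D^{K_0}A_{r_0}L_{r_0}^{K_0}B_{r_0} \ D^{K_1}A_{r_1}L_{r_1}^{K_1}B_{r_1}\cdots.
\]
Suppose that the queue is $0^{n_i}1$ at the start of block $i$, and drop the index from $K_i$ and $r_i$. After $j \leq K$ uses of $D$ the queue is $0^{n_i-jd}10^j$. After $A_r$ and $j \leq K$ uses of $L_r$ it is $0^{K-j}\langle d-r\rangle0^{\alpha_r(r+jd)}$. After $B_r$ it is $0^{n_{i+1}}1$. At each stage the next rule removes a proper prefix of the queue, so
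\begin{equation} \label{queue}
U(\omega|k+1) \text{ is a proper prefix of } V(\omega|k) \qquad \text{for all } k \geq 1.
\end{equation}
\textbf{The weights.} Self-similar measures have no states, so we store the state in a choice of coordinates. Fix a power of two $M \geq 16(d+2)$ and let $Z=[-M,M]$. For a symbol $x$ and a state $\sigma$, define
\[
h_x(u)=\frac{3Mx+u}{M^2}, \qquad \phi_\sigma(u)=\frac18+\frac{\sigma+1+u}{M}, \qquad \psi_\sigma(u)=\frac14+\frac{\sigma+1+u}{M}.
\]
The intervals $h_x(Z)$ are disjoint, increase with $x$, and lie in $(-\frac12,\frac12)$. Both $\phi_\sigma^{-1}[0,1]$ and $\psi_\sigma^{-1}[0,1]$ contain $(-\frac12,\frac12)$ and are contained in $Z$. For a string $U$, let $h_U$ be the corresponding composition. For each rule $e$ from $\sigma$ to $\sigma'$, set
\[
f^p_e=\phi_\sigma\circ h_{U(e)}\circ\phi_{\sigma'}^{-1}, \qquad f^q_e=\psi_\sigma\circ h_{V(e)}\circ\psi_{\sigma'}^{-1}.
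\]
For the starting letter, set
\[
f^p_s(u)=\frac14+\frac u2, \qquad f^q_s=\Theta\circ h_{V(s)}\circ\psi_*^{-1}, \qquad \text{where } \Theta=f^p_s\circ\phi_*.
\]
Add a first and a last letter, as in the following table, which locates the images of $[0,1]$:
\[
\begin{array}{c|c|c|c|c}
 & \text{first letter} & \text{the rules} & s & \text{last letter} \\ \hline
I_p & [0,\frac1{16}] & \text{inside } (\frac18,\frac3{16}) & [\frac14,\frac34] & [\frac{15}{16},1] \\[3pt]
I_q & [0,\frac14] & \text{inside } (\frac14,\frac5{16}) & \text{inside } (\frac5{16},\frac{11}{32}) & [\frac34,1]
\end{array}
\]
For a rule $e$ leaving $\sigma$ we have $I_p(e) \subseteq \phi_\sigma h_{U(e)}(Z)$ and $I_q(e) \subseteq \psi_\sigma h_{V(e)}(Z)$. So, by the feature displayed above, each row consists of $3d+4$ disjoint closed intervals, and \emph{the two rows are in the same order}. All these intervals have dyadic endpoints and lengths which are powers of $1/2$.

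Each row has $3d+3$ gaps. Cut each gap into one or more intervals, using the same number of pieces for corresponding gaps, and regard the pieces as further letters, called \emph{padding}. Number all the letters $1,\dots,N$ from left to right. The lengths of the intervals form probability vectors $p$ and $q$, whose associated maps $f^p_i$ and $f^q_i$ include those defined above. We use two choices of padding.
\begin{itemize}
\item[(I)] Given $N \geq N_0=6d+7$, cut the first gap into $N-N_0+1$ equal pieces and leave the others whole. Then $p$ and $q$ are rational, and $p$ does not depend on $n$.
\item[(II)] A positive dyadic rational less than $1$ is a sum of exactly $m$ powers of $1/2$ for every large $m$. We can therefore cut the gaps so that $p$ and $q$ are binary, with $N$ depending on $n$.
\end{itemize}
In both cases the vectors are computable from $n$ and do not depend on the system.

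\begin{lma} \label{works}
For any padding, $p$, $q$ and $\omega$ satisfy the hypotheses of Lemma \ref{crossing}. If $n \in H$, then $\omega$ is eventually periodic and contains $L_0$. If $n \notin H$, then $\omega$ does not contain $L_0$, and it has the form required in Lemma \ref{staircase} and satisfies (\ref{step}).
\end{lma}

\begin{proof}
Conditions (a) and (b) can be read from the last table. Let $w$ consist of $s$ followed by a path of rules from $*$ to a state $\sigma$. The changes of coordinates cancel in pairs, leaving
\begin{equation} \label{telescope}
f^p_w=\Theta\circ h_{U(w)}\circ\phi_\sigma^{-1}, \qquad f^q_w=\Theta\circ h_{V(w)}\circ\psi_\sigma^{-1}.
\end{equation}
Together with (\ref{queue}), this gives
\[
I_q(\omega|k) \ \subseteq \ \Theta h_{V(\omega|k)}(Z) \ \subseteq \ \Theta h_{U(\omega|k+1)}\big((-\tfrac12,\tfrac12)\big) \ \subseteq \ I_p(\omega|k+1),
\]
which is (c). The assertions about periodicity and $L_0$ follow from the behaviour of the orbit $(n_i)$.

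If $n \notin H$, then $\omega$ has the form in Lemma \ref{staircase}. Here $v=s$, the $\ell_j$ are the letters $D$ and $L_r$, the $e_j$ are the letters $A_r$ and $B_r$, and the $k_j$ are $K_0,K_0,K_1,K_1,\dots$. By (\ref{queue}), $U(\omega)$ and $V(\omega)$ are the same infinite string. Each $\ell_j$ reads and writes only zeros, each $e_j$ reads one non-zero symbol and writes one, and $s$ writes one. It follows that $V(\omega^j)$ and $U(\omega^{j+1})$ are both obtained from that string by keeping its first $j+1$ non-zero symbols and replacing the others by $0$. Applying (\ref{telescope}) to the prefixes of $\omega^j$ and $\omega^{j+1}$ and passing to the limit gives (\ref{step}).
\end{proof}

\subsection{Proof of Theorem \ref{main}} \label{mainproof}

Use padding (I) and write $q=q(n)$. By Lemmas \ref{crossing} and \ref{works},
\[
W_1(\mu_p,\mu_q) \ = \ 2J_1(\Pi_p\omega)-(m_p-m_q).
\]
If $n \in H$, this is rational by Lemma \ref{integrals} (1), since $\Pi_p\omega=\Pi_q\omega$. If $n \notin H$, it is transcendental by Lemma \ref{staircase}. This proves (1).

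For (2), we spread out the weight of the letter which signals halting. Let $j$ be the number of $L_0$, so that $j-1$ and $j+1$ are padding letters. Since $S_{j-1}(m_q)<S_j(m_q)<S_{j+1}(m_q)$, we can halve $q_j$ and share the removed weight between $j-1$ and $j+1$ without changing $\sum_i q_iS_i(m_q)$. Call the resulting rational vector $q'$. Then $m_{q'}=m_q$, and the signed measure
\[
\tau \ = \ \sum_i(q_i'-q_i)\,\mu_q\circ S_i^{-1}
\]
annihilates affine functions. Define
\[
R(y)=\int|x-y|\,d(\mu_{q'}-\mu_q)(x), \qquad R_0(y)=\int|x-y|\,d\tau(x).
\]
The function $R$ vanishes outside $(0,1)$, and $R_0$ vanishes outside $(S_{j-1}(0),S_{j+1}(1))$.

We claim that $R_0(y)>0$ for $y$ in the interior of $S_j[0,1]$. Subtract from $|x-y|$ the affine function of $x$ which agrees with it at the endpoints of $S_j[0,1]$. The difference is negative in the interior of this interval, where $\tau$ is negative, and positive outside the interval, where $\tau$ is non-negative. The claim follows.

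We have $\mu_{q'}-\mu_q=\tau+\sum_i q_i'\,(\mu_{q'}-\mu_q)\circ S_i^{-1}$. As the system is ordered, this gives
\[
R(S_iy) \ = \ R_0(S_iy)+q_i'c_i\,R(y) \qquad (y \in [0,1]).
\]
Iterating at $z=\Pi\omega$, we obtain
\[
R(z) \ = \ \sum_{k=0}^\infty q'_{\omega|k}\,c_{\omega|k}\,R_0\big(\Pi(\omega_{k+1}\omega_{k+2}\cdots)\big).
\]
The letters $1$, $N$ and $j\pm1$ do not occur in $\omega$. So the term with index $k$ is positive if $\omega_{k+1}=j$ and zero otherwise. By Lemma \ref{works}, $R(z)>0$ if $n \in H$ and $R(z)=0$ if $n \notin H$. Testing against $|x-z|$ and using Lemma \ref{crossing},
\[
W_1(\mu_p,\mu_{q'}) \ \geq \ \int|x-z|\,d(\mu_{q'}-\mu_p)(x) \ = \ W_1(\mu_p,\mu_q)+R(z).
\]
This settles the case $n \in H$. If $n \notin H$, then $f^{q'}_i=f^q_i$ for $i=1$, for $i=N$ and for every letter $i$ of $\omega$. Lemma \ref{crossing} then applies to $p,q',\omega$ as well, and shows that the inequality is an equality. Hence the two distances agree. \hfill \qed

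\subsection{Proof of Theorem \ref{parity}} \label{parityproof}

For even $\rho$ we have $W_\rho^\rho=J_\rho(1)$ by (\ref{line}), so (1) follows from Lemma \ref{integrals} (2).

For (2), use padding (II). For odd $\rho$, Lemmas \ref{crossing} and \ref{works} give $W_\rho^\rho=2J_\rho(\Pi_p\omega)-J_\rho(1)$, and $J_\rho(1)$ is rational. If $n \in H$, then $\Pi_p\omega$ is rational, and so is $J_\rho(\Pi_p\omega)$ by Lemma \ref{integrals} (2). If $n \notin H$, then $J_\rho(\Pi_p\omega)$ is transcendental by Lemma \ref{staircase}. \hfill \qed

\subsection{Proof of Theorem \ref{three}} \label{threeproof}

We look for a crossing with address $\omega=2^{k_0}3\,2^{k_1}3\,2^{k_2}3\cdots$. Put $b=p_2$ and $\delta_p=\Pi_p(32^\infty)-\Pi_p(2^\infty)$, and define $\delta_q$ likewise. Suppose that, for integers $\kappa$, $k_0$, $i$ and $l$,
\begin{equation} \label{four}
q_2=b^\kappa, \qquad q_3=p_3b^{-i}, \qquad \delta_q=p_3b^l\delta_p, \qquad \Pi_q(2^\infty)-\Pi_p(2^\infty)=b^{k_0}\delta_p.
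\end{equation}
Set $k_1=(\kappa-1)k_0+l$ and $k_{j+1}=\kappa k_j-i$ for $j \geq 1$. In the notation of Lemma \ref{staircase}, the last equation in (\ref{four}) is (\ref{step}) for $j=0$. The first three give $q_{w_j}\delta_q=p_{w_{j+1}}\delta_p$ for all $j$, by induction. These are the increments of the two sides of (\ref{step}), so (\ref{step}) holds for all $j$. In the two cases below $\kappa$ is large, and then $k_1>0$ and $k_{j+1} \geq 2k_j$ for $j \geq 1$.
\\ \\
\textbf{Four or more maps.} Let $a=N^{-3}$, $b=(1-2a)/(N-2)$ and $y=b+a/(1-b)$. Take
\[
p=(a,b,\dots,b,a), \qquad q_1=(1-b^\kappa)y, \qquad q_2=\cdots=q_{N-1}=b^\kappa,
\]
with $q_N$ the remaining weight. Then $\delta_p=b$ and $\delta_q=b^\kappa$, and (\ref{four}) holds with $k_0=0$, $i=1-\kappa$ and $l=\kappa-2$. As $\kappa \to \infty$, the interval $[q_1,1-q_N]$ shrinks to the point $y=\Pi_p(32^\infty)$, which is interior to $I_p(3)$. Also $y^2>a$ and $(1-y)^2>a$. So conditions (a) and (b) of Lemma \ref{crossing} hold for large $\kappa$.
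\\ \\
\textbf{Three maps.} Take $k_0=i=6$ and $l=-8$. For $b \in [0.8,0.8005]$, put
\[
y=\frac{1-b}{b^6(1-b^\kappa)}, \qquad p_2=b, \qquad p_3=1-\frac{1-y}{b^6}, \qquad q_2=b^\kappa, \qquad q_3=\frac{p_3}{b^6},
\]
with $p_1$ and $q_1$ the remaining weights. Write $\eta=1-\Pi_p(2^\infty)=p_3/(1-b)$. Then
\[
1-\Pi_q(2^\infty)=y\eta, \qquad \delta_p=\eta(1-p_3), \qquad \delta_q=y\eta(1-q_3).
\]
So all the equations in (\ref{four}) hold except possibly the third, which becomes
\[
yb^8(1-q_3)-p_3(1-p_3) \ = \ 0.
\]
As $\kappa \to \infty$, the left hand side tends to $-0.005\ldots$ at $b=0.8$ and to $0.014\ldots$ at $b=0.8005$. For large $\kappa$ it therefore has a root in between. This root is algebraic, being a zero of a non-zero rational function over $\mathbb{Q}$. Throughout the interval, and for large $\kappa$,
\[
b^{12}<0.07<p_3<0.1, \qquad 0.09<p_1<0.13, \qquad 0.26<q_3<0.39, \qquad q_1>0.6.
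\]
In particular $q_3^2=p_3^2/b^{12}>p_3$, and conditions (a) and (b) hold.
\\ \\
It remains to check (c). By (\ref{step}), $\Pi_p\omega=\Pi_q\omega$, so this point lies in $I_q(\omega|k)$. Every tail of $\omega$ lies between $2^\infty$ and $32N^\infty$. Hence the distance from the point to the endpoints of $I_p(\omega|k+1)$ is at least $\varepsilon p_{\omega|k}$, for some $\varepsilon>0$ independent of $k$ and $\kappa$. On the other hand, $q_{\omega|k} \leq b^{\kappa-7}p_{\omega|k}$ for all $k \geq 1$. For three maps this uses the fact that each $3$ is preceded by a $2$. Thus (c) holds for large $\kappa$, and Lemmas \ref{crossing} and \ref{staircase} complete the proof. \hfill \qed
\\ \\
For the example (\ref{example}), label the letters by the digits $0,\dots,9$, let $p$ be uniform and let $q$ be the given vector. Let $\omega$ have the digit $4$ in places $1,3,9,27,\dots$ and the digit $3$ elsewhere. Then $\Pi_q(3^\infty)=0.4333\ldots=\Pi_p(43^\infty)$, and changing the digit in place $3^j$ from $3$ to $4$ raises $\Pi_q$ by $10^{-3^{j+1}}$. This gives (\ref{step}). Conditions (a) and (b) are immediate, and (c) holds because $10^{-3k} \leq \frac13 10^{-k-1}$ for $k \geq 1$. In the proof of Lemma \ref{staircase} one finds
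\[
a_{j,0}=\big(1-m_q-\tfrac1{10}\big)10^{-4\cdot3^j} \qquad \text{and} \qquad a_{j,1}=\tfrac12 10^{-2\cdot3^{j+1}},
\]
where $m_q=0.5651$. This yields (\ref{example}) with $r=2J_1(u_0)-J_1(1)-\frac1{100}$.

\subsection{Proof of Theorem \ref{overlaps}} \label{overlapsproof}

Write $F_p,F_q$ for the distribution functions and put $\Delta=F_p-F_q$. Since $\int\Delta=m_q-m_p$ and $\Delta$ is right continuous, (\ref{line}) shows that (\ref{formula}) holds exactly when $\Delta$ does not change sign. Self-similarity gives
\begin{equation} \label{delta}
\Delta=E+\sum_iq_i\,\Delta\circ S_i^{-1}, \qquad \text{where } E=\sum_i(p_i-q_i)\,F_p\circ S_i^{-1}.
\end{equation}
It is undecidable whether a rational probabilistic automaton accepts some word with probability greater than $1/2$; see \cite[p.~190]{paz} or \cite[Section 3.1]{kiefer}. Adding a new initial state and complementing the accepting set puts this in the following form. Given rational stochastic $m\times m$ matrices $M_1,\dots,M_k$, each with zero first column, and $f \in \{0,1\}^m$, it is undecidable whether there is a word $w$ with $(M_wf)_1<1/2$. Call such a word \emph{bad}.

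Let $\gamma=1/(2mk)$ and $\varepsilon=1/(20m(k+2))$. For $1 \leq a \leq m$ and $0 \leq j \leq k$, put
\[
\chi_a(u)=\frac14+\frac{2a+u}{8m}, \qquad h_j(u)=\frac{j+1}{k+2}+\varepsilon u.
\]
The intervals $\chi_a[0,1]$ are disjoint. So are the intervals $\chi_ah_j[-8m,8m]$, which lie in their interiors. Our system has two kinds of maps.

First, whenever $j \geq 1$ and $M_j(a,b)>0$, include the map $\chi_ah_j\chi_b^{-1}$, with weight $\gamma M_j(a,b)$ in both $p$ and $q$. It sends $[0,1]$ into $\chi_ah_j[-8m,8m]$. These weights sum to $1/2$.

Secondly, consider the step function
\[
E_0=\mathbf{1}_{[1/8,7/8]}-\frac12\mathbf{1}_{\chi_1[0,1]}-\sum_{a=1}^m\bigg((1-f_a)\mathbf{1}_{\chi_ah_0[0,1]}+\frac{1+\gamma}{2}\sum_{j=1}^k\mathbf{1}_{\chi_ah_j[0,1]}\bigg).
\]
Let $Q$ be its number of jumps and put $\eta=1/(4Q)$. For each jump, include a map whose image is a very short rational interval adjacent to the jump, on the side where $E_0$ is smaller. Give it weight $1/(2Q)$ in $q$, and weight $1/(2Q)$ plus $\eta$ times the signed jump in $p$. Then $p$ and $q$ are probability vectors and $E \geq \eta E_0$, with equality outside the short intervals. We take these intervals so short that they are disjoint and avoid $3/16$ and all the points
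\[
x_{a,w} \ = \ \chi_ah_wh_0(1/2), \qquad w \in \{1,\dots,k\}^*.
\]
This can be done effectively, since these points are at distance at least $\varepsilon/(16m(k+2))$ from every jump.

Let $V_1,\dots,V_m$ be the unique bounded functions on $[0,1]$ such that $V_a=1$ outside $\bigcup_jh_j[0,1]$, $V_a=f_a$ on $h_0[0,1]$, and
\[
V_a(h_ju) \ = \ \frac{1-\gamma}{2}+\gamma\sum_bM_j(a,b)V_b(u) \qquad (j \geq 1, \ u \in [0,1]).
\]
On $h_wh_0[0,1]$ we have $V_a-\frac12=\gamma^{|w|}\big((M_wf)_a-\frac12\big)$, and at all other points $V_a \geq \frac12$. Define $\Delta_0$ by $\Delta_0\circ\chi_1=\eta(V_1-\frac12)$ and $\Delta_0\circ\chi_a=\eta V_a$ for $a>1$, with $\Delta_0=0$ outside the intervals $\chi_a[0,1]$.

Since $\Delta$ vanishes outside $[0,1]$ and the first columns are zero, (\ref{delta}) and induction on $|w|$ give $\Delta(x_{a,w})=\Delta_0(x_{a,w})$. If $w$ is bad, then $\Delta(x_{1,w})<0$, while $\Delta(3/16)=\eta>0$. So $\Delta$ changes sign.

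If no word is bad, then $\Delta_0 \geq 0$, and the definitions give $\Delta_0 \leq E+\sum_iq_i\,\Delta_0\circ S_i^{-1}$. The bounded function $G=\Delta_0-\Delta$ therefore satisfies $G \leq \sum_iq_i\,G\circ S_i^{-1}$, and it vanishes outside $[0,1]$. No point lies in all the intervals $S_i[0,1]$, so
\[
0 \ \leq \ \sup G \ \leq \ (1-\min_i q_i)\sup G.
\]
Hence $G \leq 0$ and $\Delta \geq 0$. Thus (\ref{formula}) holds if and only if no word is bad. \hfill \qed

\section{Discussion of assumptions and future work}

We close with the questions which our arguments leave open, beginning with the one we find most interesting.
\\ \\
\textbf{Comparison with a rational number:} For ordered systems we have shown that one cannot decide whether a distance is rational, or whether two distances are equal. We have not shown that one cannot decide whether a distance equals a \emph{given} rational; for this we needed overlaps. The obstacle is that the terms $a_{j,i}$ in Lemma \ref{staircase} are all positive, so the contributions of an endless computation do not cancel. We do not know whether this problem is decidable for ordered systems, even with binary weights.
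\\ \\
\textbf{The number of maps:} The constant $N_0=6d+7$ comes from a universal register machine, and we have made no attempt to reduce it. Two maps give a formula and three already give transcendental values. It would be interesting to find the least $N$ for which Theorem \ref{main} holds. We also do not know whether rational weights suffice for three maps in Theorem \ref{three}.
\\ \\
\textbf{Even exponents with general weights:} Lemma \ref{integrals} (2) works because binary weights allow only finitely many relative positions of overlapping intervals $I_p(w)$ and $I_q(w')$ of comparable length. For general rational weights this finiteness fails. In particular, we do not know whether the 2nd distance in Fraser's original family of two maps can be transcendental when all the parameters are rational.

\end{document}
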